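# Discriminating idempotent quantum channels without a reference frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the identity channel against an idempotent channel that has a full-rank invariant state and acts in an unknown basis, the same in every use. When the basis is known, the optimal type-II exponent is the logarithm of a Pimsner–Popa index, whatever type-I error is tolerated. When it is unknown, we show that there are two thresholds, and we compute both for parallel and for adaptive strategies. The Stein and Chernoff exponents equal the relative entropy of the Choi states; for unital channels, this is the stabilized Connes–Størmer entropy of the fixed-point algebra. The strong converse threshold is the value of an explicit game, which depends on coincidences among sums of block dimensions. The thresholds can differ already for a qutrit, and by an unbounded amount as the dimension grows. Thus the strong converse can fail even though the null hypothesis is a single memoryless channel. Both formulas extend to idempotent pairs with nested images and a common full-rank invariant state, provided the unknown unitary ranges over the fixed-point algebra of the null channel.

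## 1 Introduction

An idempotent channel with a full-rank invariant state preserves an algebra of observables and erases everything else. Singh and Bergh [1] solved the discrimination problem for two such channels with nested algebras and a common full-rank invariant state. All error exponents are then governed by the logarithm of a completely bounded Pimsner–Popa index, and the strong converse holds.

Their optimal input is a weighted superposition of the blocks of the alternative channel. To prepare it, one must know where those blocks lie. In this work we ask what happens when the block structure of the noise is known but its orientation is not.

Pimsner and Popa [2] studied two invariants of an inclusion of algebras: the index, and the relative entropy of Connes and Størmer [3]. We find that losing the reference frame replaces the first by the second. We also find that part or all of the loss can sometimes be recovered by tolerating a constant type-I error.

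For general composite channel hypotheses, Bergh, Datta and Salzmann [4] give a regularized formula for the parallel Stein exponent. They bound the adaptive exponent by the worst pairwise one, which in our problem is the logarithm of the index. That composite exponents can lie below the pairwise ones is known already for states [5, 6]. The strong converse has recently been proved for every pair of channels [7, 8, 9]. Exponents that depend on the type-I error are known when the null hypothesis is a mixture of sources [10], whereas our null hypothesis is a single channel.

On the algebraic side, the index and the Connes–Størmer entropy are related to quantum divergences in [11, 12], and Stein's lemma against the states of a known subalgebra is treated in [13]. To our knowledge, neither threshold of the present problem has been determined before.

### Summary of main results

Let $\mathcal Q=\bigoplus_l \mathrm{id}_{A_l}\otimes\mathcal R_{\omega_l}$ act in dimension $d$, where $\mathcal R_{\omega_l}$ replaces its input by the full-rank state $\omega_l$. List the eigenvalues of all the $\omega_l$, with multiplicity, as $(\lambda_j)_{j\in J}$. Put $a_j=\dim A_l$ when $\lambda_j$ comes from $\omega_l$. For a probability vector $q$ on $J$, define
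$$h(q)=\sum_j q_j\log\frac1{\lambda_jq_j}.$$
For a known basis, the exponent is $I=\max h=\log\sum_j\lambda_j^{-1}$ [1].

> **Theorem.** When the identity is tested against $\mathcal Q$ in an unknown basis, the Stein and Chernoff exponents equal $H=h\big((a_j/d)_j\big)$, for parallel and for adaptive strategies. This value is achieved with zero type-I error by a test that does not depend on $\mathcal Q$ (see Theorem 3.3 and Corollary 3.5).

The second threshold comes from a game that starts with one pile of size $d$ and weight $1$. In each round, an adversary splits the size of one pile, and a tester then splits its weight. The adversary must end with piles of sizes $(a_j)_j$, which it labels by $J$ accordingly. The tester receives $h$ of the final weights. The value $G$ of this game satisfies $H\le G\le I$.

> **Theorem.** In the same problem, the optimal type-II exponent tends to $G$ as the tolerated type-I error tends to $1$, for parallel and for adaptive strategies. The strong converse exponent at rate $r$ is $\max\{r-G,0\}$. In particular, the strong converse holds if and only if $G=H$ (see Theorem 3.4 and Corollary 3.5).

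For the qutrit pinching with ranks $(1,2)$, we get $H\approx0.918$ and $G=I=1$. For ranks $(1,2,3)$, the three numbers are all different. When $G>H$, we do not determine the exponent at every intermediate value of the type-I error.

### Outline

- Section 2 defines the testing problem and the game, and collects standard tools.
- Section 3 proves the two theorems, extends them to noisy null hypotheses, and relates them to entropy and index.
- Section 4 treats channels close to idempotent ones, including high even powers of GNS-symmetric channels.
- The appendices contain an interpolation lemma and examples.

## 2 Preliminaries

Hilbert spaces are finite-dimensional, logarithms are to base two, and $0\log0=0$. We write $\mathrm{Ad}_X=X(\cdot)X^\dagger$ and $\mathcal R_\omega=\operatorname{Tr}(\cdot)\,\omega$. The notation $\Phi\le_{\rm cp}\Psi$ means that $\Psi-\Phi$ is completely positive. The *exponents* of a polynomial $\sum_wc_wz^w$ are the vectors $w$ with $c_w\ne0$.

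### 2.1 Idempotent Channels

An idempotent channel with a full-rank invariant state has the form
$$\mathcal Q=\bigoplus_l\mathrm{id}_{A_l}\otimes\mathcal R_{\omega_l}\qquad\text{on}\qquad\mathcal H=\bigoplus_lA_l\otimes B_l,\tag{2.1}$$
where the $\omega_l$ are full-rank states and off-diagonal blocks are sent to zero (see [1, Section 3]). The image of its adjoint is the algebra $\bigoplus_l\mathcal L(A_l)\otimes\mathbb 1_{B_l}$. The channel commutes with $\mathrm{Ad}_U$ for every unitary $U$ in this algebra.

More generally, we call (2.1) a *block map* if each $\omega_l$ is positive definite with trace at most one. The definitions in this subsection and in Section 2.3 apply to all block maps.

Let $d=\dim\mathcal H$. Choose an orthonormal eigenbasis of each $\omega_l$, and index all these vectors $e_j$ by a set $J$ of size $m$. For $e_j\in B_l$, let $\lambda_j$ be its eigenvalue and put
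$$\Pi_j=\mathbb 1_{A_l}\otimes|e_j\rangle\langle e_j|,\qquad a_j=\operatorname{rank}\Pi_j .$$
Thus $\sum_ja_j=d$. With $h$ as in the introduction, define
$$H(\mathcal Q)=\sum_j\frac{a_j}d\log\frac d{\lambda_ja_j},\qquad I(\mathcal Q)=\log\sum_j\lambda_j^{-1}.$$
The function $h$ is nonnegative and strictly concave. Its maximum $I$ is attained at $q_j^*\propto\lambda_j^{-1}$.

We also set
$$\gamma_j=\log\frac d{\lambda_ja_j}-H,\qquad \kappa(\mathcal Q)=\max_j\gamma_j .$$
Then
$$\sum_ja_j\gamma_j=0,\qquad h(q)=H+\langle q,\gamma\rangle-D(q\|a/d)\le H+\langle q,\gamma\rangle.\tag{2.2}$$

### 2.2 Channel Discrimination in an Unknown Frame

Let $\mathcal P$ be an idempotent channel with a full-rank invariant state, let $\mathscr A=\operatorname{im}(\mathcal P^*)$, and let $\mathcal Q$ be a channel on the same system. We test $\mathcal P$ against the family
$$\mathcal Q_U=\mathrm{Ad}_U\circ\mathcal Q\circ\mathrm{Ad}_{U^\dagger},\qquad U\in\mathscr A\text{ unitary}.$$
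The same $U$ occurs in every use. For $\mathcal P=\mathrm{id}$, it is an arbitrary unitary.

An *adaptive* $n$-strategy $\Theta$ interleaves $n$ uses of the unknown channel with arbitrary channels on the system and a memory. A *parallel* strategy applies all $n$ uses to one joint input state. We write $\Theta[\Phi]$ for the final state when the channel is $\Phi$. This also makes sense for completely positive maps, and $\Phi\le_{\rm cp}\Psi$ implies $\Theta[\Phi]\le\Theta[\Psi]$.

If $T$ is the effect on which the strategy accepts $\mathcal P$, its errors are
$$\alpha=1-\operatorname{Tr}T\Theta[\mathcal P],\qquad\beta=\max_U\operatorname{Tr}T\Theta[\mathcal Q_U].$$
Let $\star\in\{P,A\}$ indicate optimization over parallel or adaptive $n$-strategies. We define
$$e_\star(n,\epsilon)=-\tfrac1n\log\inf\{\beta:\alpha\le\epsilon\},\qquad p^\star_{\rm err}(n)=\inf\tfrac12(\alpha+\beta),$$
and, when the limit exists,
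$$e^{\rm sc}_\star(r)=\lim_{n\to\infty}-\tfrac1n\log\sup\{1-\alpha:\beta\le2^{-nr}\}.$$

The *Stein exponent* is the limit of $e_\star(n,\epsilon)$ as $n\to\infty$ and then $\epsilon\to0$. The *Chernoff exponent* is the decay rate of $p^\star_{\rm err}(n)$. The *strong converse* holds if $e_\star(n,\epsilon)$ converges to the same value for all $\epsilon\in(0,1)$.

### 2.3 The Splitting Game

A partition of $[d]=\{1,\dots,d\}$ is *complete* if its blocks can be labelled by $J$ so that block $j$ has $a_j$ elements. It is *admissible* if it is complete or is obtained from a complete partition by merging blocks.

For admissible partitions, write $\pi'\succ\pi$ if $\pi'$ arises from $\pi$ by splitting one block in two. Let $\Delta_\pi$ be the set of probability vectors on the blocks of $\pi$. Adding the two split coordinates defines a linear map $\Delta_{\pi'}\to\Delta_\pi$, written $q'\mapsto q$.

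Let $\underline h(q)$ be the minimum of $h$ over the rearrangements of $q$ by permutations of $J$ that preserve the sizes $a_j$.

**Definition 2.1.** For admissible $\pi$, define $v_\pi:\Delta_\pi\to\mathbb R$ recursively. If $\pi$ is complete, put $v_\pi=\underline h$, using any labelling as above. Otherwise, put
$$v_\pi(q)=\min_{\pi'\succ\pi}\ \max\{v_{\pi'}(q'):q'\in\Delta_{\pi'},\ q'\mapsto q\}.$$
The *game value* is $G(\mathcal Q)=v_{\{[d]\}}(1)$.

By induction, each $v_\pi$ is concave and upper semicontinuous, so the maxima exist. The recursion is the game from the introduction: the adversary chooses $\pi'$ and the tester chooses $q'$. A tester who always splits weight in proportion to size obtains $H$. Hence
$$H\le G\le I.$$

For a polynomial $g$ in $x_1,\dots,x_d$, we write $g_\pi$ for the polynomial obtained by identifying the variables within each block of $\pi$. If $g$ is symmetric, we write $g_J(z)$ for its value at the list containing $a_j$ copies of each $z_j$.

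### 2.4 Standard Tools

We use the following three facts.

**Schur–Weyl duality** [14]. Let $\mu$ be a Young diagram with $n$ boxes and at most $d$ rows. Let $P_\mu$ be the corresponding isotypic projection on $(\mathbb C^d)^{\otimes n}$. It commutes with permutations and with every $U^{\otimes n}$. For every matrix $X$,
$$\frac{\operatorname{Tr}P_\mu X^{\otimes n}}{\operatorname{Tr}P_\mu}=\hat s_\mu(\text{eigenvalues of }X),\qquad \hat s_\mu=\frac{s_\mu}{s_\mu(1,\dots,1)}.$$
Here, with $\rho=(d-1,\dots,1,0)$,
$$s_\mu(x)=\frac{\det\big(x_i^{\mu_k+\rho_k}\big)_{i,k}}{\prod_{i<k}(x_i-x_k)}.\tag{2.3}$$
These Schur polynomials have nonnegative coefficients. They form a basis of the symmetric homogeneous polynomials of degree $n$.

**The inequalities of Weyl and Horn** [15]. For square matrices $B$ and $M$, the product of the $t$ largest moduli of eigenvalues of $BM$ is at most $\prod_{i\le t}\sigma_i(B)\sigma_i(M)$. Here the singular values $\sigma_i$ are in decreasing order.

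**Bernstein's inequality** [16, Chapter 11]. If $\varphi(t)$ is a finite linear combination of functions $e^{i\nu t}$ with $\nu\in[-\Omega,\Omega]$, then $|\varphi'(0)|\le\Omega\sup_{t\in\mathbb R}|\varphi(t)|$.

## 3 Main results

We first translate strategies into invariant polynomials, and back. The first direction is in the spirit of the polynomial method [17]. The second uses invariant probes, as is customary when no reference frame is available [18].

**Lemma 3.1.** *In the setting of Section 2.2, consider an adaptive $n$-strategy with $\alpha<1$. There is a homogeneous polynomial $f$ of degree $n$ on $\mathscr A$, invariant under conjugation by unitaries of $\mathscr A$, such that:*

1. *$f(\mathbb 1)=\sqrt{1-\alpha}$, and $|f(V)|\le1$ for every unitary $V\in\mathscr A$;*
2. *$|f(X)|^2\le\beta$ whenever $\mathcal P\circ\mathrm{Ad}_X\le_{\rm cp}\mathcal Q$;*
3. *if the strategy is parallel, then $f(X)=\operatorname{Tr}YX^{\otimes n}$ for some $Y$ with $\|Y\|_1\le1$.*

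*Proof.* Purify the initial state and all intermediate channels, and let $W$ be a Stinespring isometry of $\mathcal P$. Let $|\psi_X\rangle$ be the final vector when $WX$ is inserted in each of the $n$ slots. It is a homogeneous polynomial of degree $n$ in $X$. Put
$$f_0(X)=\frac{\langle\psi_{\mathbb 1}|T|\psi_X\rangle}{\sqrt{1-\alpha}},\qquad f(X)=\int f_0(UXU^\dagger)\,dU,$$
where the integral is over the unitary group of $\mathscr A$. By Cauchy–Schwarz,
$$|f_0(X)|^2\le\langle\psi_X|T|\psi_X\rangle=\operatorname{Tr}T\Theta[\mathcal P\circ\mathrm{Ad}_X].$$
This gives the first claim.

If $\mathcal P\circ\mathrm{Ad}_X\le_{\rm cp}\mathcal Q$, then $\mathcal P\circ\mathrm{Ad}_{UXU^\dagger}\le_{\rm cp}\mathcal Q_U$, because $\mathcal P$ commutes with $\mathrm{Ad}_U$. This gives the second claim.

For a parallel strategy, $f_0(X)$ is a matrix element of $\mathbb 1\otimes X^{\otimes n}$ between vectors of norm at most one. A partial trace and the average over $U$ give the third claim. ∎

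**Lemma 3.2.** *Let $\mathcal Q$ be a block map. Let $g=\sum_\mu b_\mu\hat s_\mu$ be homogeneous of degree $n$, with $\sum_\mu|b_\mu|\le1$. Suppose that $\underline h(w/n)\ge E$ for every exponent $w$ of $g_J$. Then there is a parallel $n$-strategy, depending only on $g$, with*
$$\operatorname{Tr}T\Theta[\mathrm{id}]=|g(1,\dots,1)|^2,\qquad\operatorname{Tr}T\Theta[\mathcal Q_U]\le(n+1)^{d^2}2^{-nE}\quad\text{for all unitaries }U.$$

*Proof.* The operator $Y=\sum_\mu b_\mu P_\mu/\operatorname{Tr}P_\mu$ has trace norm at most one. Write $Y=\operatorname{Tr}_R|\psi\rangle\langle\phi|$ with $\|\psi\|=1$ and $\|\phi\|\le1$. Use the input $\psi$ and the effect $T=|\phi\rangle\langle\phi|$.

A map with Kraus operators $K_x$ is then accepted with weight $\|\tau\|^2$, where
$$\tau_{x_1\dots x_n}=\operatorname{Tr}Y(K_{x_1}\otimes\dots\otimes K_{x_n}).$$
This proves the first assertion. Since $Y$ commutes with $U^{\otimes n}$, it suffices to prove the second for $U=\mathbb 1$.

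The map $\mathcal Q$ has the Kraus operators $\mathbb 1_{A_l}\otimes\omega_l^{1/2}|e_j\rangle\langle e_{j'}|$ with $e_j,e_{j'}\in B_l$, and there are at most $d^2$ of them. The tensor $\tau$ lies in the symmetric subspace, whose dimension is at most $(n+1)^{d^2}$. The normalized projection onto that subspace is the average of $|\xi\rangle\langle\xi|^{\otimes n}$ over unit vectors $\xi$. Therefore
$$\|\tau\|^2\le(n+1)^{d^2}\max_X|\operatorname{Tr}YX^{\otimes n}|^2,$$
where $X$ ranges over the operators
$$X=\bigoplus_l\mathbb 1_{A_l}\otimes\omega_l^{1/2}M_l,\qquad\sum_l\|M_l\|_2^2=1.$$

For such an $X$, we have $\operatorname{Tr}YX^{\otimes n}=g_J(z)$, where $z$ lists the eigenvalues of the matrices $\omega_l^{1/2}M_l$. Let $(\sigma_j)_j$ list the singular values of the $M_l$, so that $\sum_j\sigma_j^2=1$. Within each block $l$, arrange $|z_j|$, $\lambda_j$ and $\sigma_j$ in decreasing order.

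Given an exponent $w$ of $g_J$, let $w'$ be its decreasing rearrangement within each block. Then
$$|z^w|^2\le|z^{w'}|^2\le\prod_j(\lambda_j\sigma_j^2)^{w'_j}\le\prod_j\Big(\frac{\lambda_jw'_j}n\Big)^{w'_j}=2^{-nh(w'/n)}\le2^{-nE}.$$
The first step is the rearrangement inequality. For the second, write $z^{w'}$ in each block as a product of nonnegative powers of initial products of the $z_j$, and apply the inequalities of Weyl and Horn. The third step maximizes over the probability vector $(\sigma_j^2)_j$. The last step holds because $a_j$ is constant on each block.

Finally, the coefficients of each $\hat s_\mu$ are nonnegative and sum to one. The moduli of the coefficients of $g_J$ therefore sum to at most one, and $|g_J(z)|^2\le2^{-nE}$. ∎

### 3.1 Noiseless vs Noisy: Identity Against a Rotated Idempotent Channel

Throughout this subsection, $\mathcal P=\mathrm{id}$ and $\mathcal Q$ is an idempotent channel with a full-rank invariant state. We begin with small type-I error.

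**Theorem 3.3.** *For every $\epsilon\in[0,1)$,*
$$H\le\liminf_{n\to\infty}e_P(n,\epsilon)\le\limsup_{n\to\infty}e_A(n,\epsilon)\le H+\kappa\epsilon.\tag{3.1}$$
*Moreover, $\lim_ne_P(n,\epsilon)=H$ whenever $\epsilon<1/d$.*

*Proof.* For achievability, let $n=td$ and take $g=(x_1\cdots x_d)^t=\hat s_{(t,\dots,t)}$. The only exponent of $g_J$ is $ta$, and $\underline h(a/d)=H$. Lemma 3.2 gives
$$\alpha=0,\qquad\beta\le(n+1)^{d^2}2^{-nH}.$$
For other $n$, leave fewer than $d$ uses idle. This test sends in half of a maximally entangled state on the $SU(d)$-singlet subspace and checks that it is returned unchanged.

We turn to the converse. The operators $\sqrt{\lambda_j}\,\Pi_j$ are among the Kraus operators of $\mathcal Q$. By Cauchy–Schwarz,
$$\mathrm{Ad}_{\sum_jz_j\Pi_j}\le_{\rm cp}\mathcal Q\qquad\text{whenever}\qquad\sum_j|z_j|^2/\lambda_j\le1.\tag{3.2}$$
Given a strategy, take $f$ from Lemma 3.1 and expand
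$$f\Big(\sum_jz_j\Pi_j\Big)=\sum_wc_wz^w .$$
Cauchy's coefficient estimate on the torus $|z_j|^2=\lambda_jw_j/n$ yields
$$|c_w|^2\le\beta\,2^{nh(w/n)}.\tag{3.3}$$

Suppose that $\alpha\le\epsilon$ and $\beta\le2^{-nr}$ for infinitely many $n$, where $r>H$. Fix $0<\eta<r-H$. By (2.2) and (3.3),
$$|c_w|\le2^{-n(r-H-\eta)/2}\qquad\text{whenever}\qquad\langle w,\gamma\rangle<n\eta.\tag{3.4}$$
Let $\Gamma=\sum_j\gamma_j\Pi_j$, which is traceless, and put
$$\varphi(t)=f(e^{it\Gamma})=\sum_wc_we^{it\langle w,\gamma\rangle}.$$
Then $|\varphi|\le1$ on $\mathbb R$, and $\varphi(0)\ge s:=\sqrt{1-\epsilon}$. The differential of $f$ at $\mathbb 1$ is a unitarily invariant linear functional, so it is a multiple of the trace. Hence $\varphi'(0)=0$.

Delete from $\varphi$ the terms covered by (3.4). There are polynomially many, so the resulting function $\tilde\varphi$ satisfies
$$\sup|\tilde\varphi|\le1+o(1),\qquad|\tilde\varphi(0)|\ge s-o(1),\qquad\tilde\varphi'(0)=o(1).$$
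Its frequencies lie in $[n\eta,n\kappa]$. In particular $\eta\le\kappa$, since $\tilde\varphi\neq0$ for large $n$.

Apply Bernstein's inequality to $e^{-itn(\kappa+\eta)/2}\tilde\varphi(t)$, with $\Omega=n(\kappa-\eta)/2$. Dividing by $n/2$ and letting $n\to\infty$ gives $s(\kappa+\eta)\le\kappa-\eta$. Thus
$$\eta\le\kappa\,\frac{1-s}{1+s}\le\kappa\epsilon.$$
Letting $\eta\uparrow r-H$ proves (3.1).

For the last claim, suppose in addition that the strategies are parallel. Work in a basis that diagonalizes all the $\Pi_j$, and let $\bar\gamma\in\mathbb R^d$ be the diagonal of $\Gamma$. On diagonal matrices, $f$ is a symmetric polynomial $\sum_uy_ux^u$. By Lemma 3.1(3), $\sum_u|y_u|\le1$.

The sum of $y_u$ over all $u$ with $\langle u,\bar\gamma\rangle\le0$ equals the sum of $c_w$ over all $w$ with $\langle w,\gamma\rangle\le0$. By (3.4), it is $o(1)$. By symmetry, the same holds for each of the $d$ cyclic shifts of $\bar\gamma$.

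Let $\theta(u)$ be the fraction of these shifts whose inner product with $u$ is nonpositive. The shifts sum to zero, so $\theta(u)\ge1/d$. Consequently,
$$1-\epsilon\le\sqrt{1-\alpha}=\sum_uy_u\big(1-\theta(u)\big)+o(1)\le1-\frac1d+o(1).$$
This is impossible for $\epsilon<1/d$. ∎

The obstruction in this proof is the identity $\varphi'(0)=0$, which fixes a mean of the coefficients $c_w$. The mean of a signed measure, however, need not lie in the convex hull of its support. The next theorem shows exactly how much a tester can gain from signed coefficients.

**Theorem 3.4.** *Every adaptive $n$-strategy satisfies*
$$1-\alpha\le(n+1)^{2(m-1)}\,2^{nG}\beta.\tag{3.5}$$
*Conversely, for every $\eta>0$ there is an $\epsilon<1$ such that*
$$\liminf_{n\to\infty}e_P(n,\epsilon)\ge G-\eta.\tag{3.6}$$

*Proof.* To prove (3.5), assume $\alpha<1$. Restrict the polynomial $f$ of Lemma 3.1 to diagonal matrices. We claim that, for every admissible $\pi$, the coefficient of $f_\pi$ at a vector $u$ has modulus at most
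$$(n+1)^{m-|\pi|}\sqrt\beta\;2^{nv_\pi(u/n)/2}.\tag{3.7}$$

If $\pi$ is complete, unitary invariance identifies $f_\pi$ with $\sum_wc_wz^w$ under every size-preserving labelling of its blocks. The claim then follows from (3.3).

Otherwise, choose $\pi'\succ\pi$ attaining the minimum in the definition of $v_\pi(u/n)$. The coefficient of $f_\pi$ at $u$ is a sum of at most $n+1$ coefficients of $f_{\pi'}$. These are taken at vectors $u'$ with $u'/n\mapsto u/n$, and each satisfies $v_{\pi'}(u'/n)\le v_\pi(u/n)$. This proves (3.7) by downward induction on $|\pi|$. For the one-block partition, the only coefficient is $f(\mathbb 1)=\sqrt{1-\alpha}$, and (3.5) follows.

For achievability, let $S=\{q:\underline h(q)\ge G\}$. By Lemma A.1, there is a constant $R$ with the following property. For every large $N$, there is a symmetric homogeneous polynomial $g$ of degree $N$ such that $g(1,\dots,1)=1$ and all exponents of $g_J$ lie within $\ell^1$-distance $R$ of $NS$.

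Since $\underline h$ is uniformly continuous, we may fix $N$ so large that $\underline h\ge G-\eta$ within distance $(R+d^2)/N$ of $S$. Expand the corresponding polynomial as
$$g=\sum_\mu b_\mu\hat s_\mu,\qquad M:=\sum_\mu|b_\mu|\ge1.$$

We now enlarge the Young diagrams while keeping the coefficients fixed. For $t\ge1$, define
$$g^{(t)}=\frac1M\sum_\mu b_\mu\,\hat s_{t\mu+(t-1)\rho}.$$
It is homogeneous of degree $n_t=tN+(t-1)\binom d2$. By (2.3),
$$g^{(t)}(x)=\frac1M\,g(x_1^t,\dots,x_d^t)\prod_{i<k}\frac{x_i^t-x_k^t}{t(x_i-x_k)}.$$

Every exponent of $g^{(t)}_J$ therefore has the form $w=tu+u'$. Here $\|u-Nq\|_1\le R$ for some $q\in S$, and $\|u'\|_1=n_t-tN$. It follows that
$$\|w-n_tq\|_1\le tR+2(n_t-tN)\le t(R+d^2),$$
and so $\underline h(w/n_t)\ge G-\eta$. Lemma 3.2 now gives
$$\alpha=1-M^{-2},\qquad\beta\le(n_t+1)^{d^2}2^{-n_t(G-\eta)}.$$
The number $M$ does not depend on $t$, and the sequence $(n_t)_t$ has bounded gaps. Hence (3.6) holds with $\epsilon=1-M^{-2}$. ∎

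**Corollary 3.5.** *Let $\star\in\{P,A\}$. Reading $\lim_n$ in the first line as either $\liminf_n$ or $\limsup_n$, we have*
$$\lim_{\epsilon\downarrow0}\lim_ne_\star(n,\epsilon)=H,\qquad\lim_{\epsilon\uparrow1}\lim_ne_\star(n,\epsilon)=G,$$
$$\lim_{n\to\infty}-\tfrac1n\log p^\star_{\rm err}(n)=H,\qquad e^{\rm sc}_\star(r)=\max\{r-G,0\}\quad(r>0).$$
*For $H<r<G$, the least type-I error compatible with $\beta\le2^{-nr}$ stays bounded away from both $0$ and $1$ for large $n$. The strong converse holds if and only if $G=H$.*

*Proof.* The first line and the last two assertions follow from (3.1), (3.5) and (3.6).

The test with $\alpha=0$ achieves the symmetric exponent $H$. A larger exponent along a subsequence would force $\alpha\to0$ at a type-II rate above $H$, contradicting (3.1).

Inequality (3.5) gives the lower bound on $e^{\rm sc}_\star(r)$. For the upper bound, take the tests from (3.6), which have $1-\alpha$ bounded below and $\beta\le2^{-n(G-2\eta)}$ for large $n$. Keep each acceptance only with probability $\min\{1,2^{-n(r-G+2\eta)}\}$, and let $\eta\downarrow0$. ∎

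### 3.2 Noisy vs Noisy: Nested Idempotent Channels

Let $\mathcal P,\mathcal Q$ be idempotent channels with a common full-rank invariant state and $\operatorname{im}(\mathcal Q^*)\subseteq\operatorname{im}(\mathcal P^*)$. By [1, Theorem 3.6], there is a decomposition
$$\mathcal H=\bigoplus_kD_k\otimes C_k,\qquad D_k=\bigoplus_lA_l\otimes B_{k,l},$$
in which
$$\mathcal P=\bigoplus_k\mathrm{id}_{D_k}\otimes\mathcal R_{\delta_k},\qquad\mathcal Q=\bigoplus_l\mathrm{id}_{A_l}\otimes\mathcal R_{\omega_l},\qquad\omega_l=\bigoplus_kp_{k,l}\,\tau_{k,l}\otimes\delta_k.$$
Zero-dimensional summands are omitted. The states $\delta_k$ and $\tau_{k,l}$ have full rank, and the probabilities $p_{k,l}$ are positive.

For each $k$, define a block map on $D_k$ by
$$\mathcal Q_k=\bigoplus_l\mathrm{id}_{A_l}\otimes\mathcal R_{p_{k,l}\tau_{k,l}}.$$
Denote its index set by $J_k$ and its function $h$ by $h_k$. In this notation, the exponent for a known frame found in [1] is $\max_kI(\mathcal Q_k)$.

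**Theorem 3.6.** *Test $\mathcal P$ against the channels $\mathcal Q_U$, where $U$ ranges over the unitaries of $\operatorname{im}(\mathcal P^*)$. Then (3.1), Theorem 3.4 and Corollary 3.5 hold with*
$$H=\max_kH(\mathcal Q_k),\qquad G=\max_kG(\mathcal Q_k),\qquad\kappa=\max_k\kappa(\mathcal Q_k),\qquad m=\sum_k|J_k|.$$

*Proof.* For achievability, fix $k$ and write $U=\bigoplus_{k'}U_{k'}\otimes\mathbb 1_{C_{k'}}$. Before each use, append $\delta_k$ to an input on $D_k$. After the use, reject $\mathcal P$ if the output is found outside block $k$, and otherwise discard $C_k$. This turns $\mathcal P$ into $\mathrm{id}_{D_k}$ and, on the branch that is not rejected, turns $\mathcal Q_U$ into $(\mathcal Q_k)_{U_k}$. Lemmas 3.2 and A.1 hold for block maps, so both achievability proofs apply. In each of them we choose the best $k$.

For the converses, drop the terms of $\mathcal Q$ that change the block label $k$. This shows that
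$$\bigoplus_k\mathcal Q_k\otimes\mathcal R_{\delta_k}\le_{\rm cp}\mathcal Q.$$
Let $X=\bigoplus_k\sum_{j\in J_k}z_j\Pi_j\otimes\mathbb 1_{C_k}$. By (3.2), we have $\mathcal P\circ\mathrm{Ad}_X\le_{\rm cp}\mathcal Q$ whenever $\sum_{j\in J_k}|z_j|^2/\lambda_j\le1$ for every $k$.

Take $f$ from Lemma 3.1 and write $f(X)=\sum_wc_wz^w$. Let $w^{(k)}$ be the part of $w$ indexed by $J_k$, and let $n_k$ be the sum of its entries. Cauchy's estimate now gives
$$|c_w|^2\le\beta\,2^{\sum_kn_kh_k(w^{(k)}/n_k)},\tag{3.8}$$
where terms with $n_k=0$ are omitted.

Define $\gamma$ separately for each $\mathcal Q_k$. By (2.2), the exponent in (3.8) is at most $nH+\langle w,\gamma\rangle$, so (3.4) holds. The operator $\Gamma$ is traceless in every block $k$. By invariance, the differential of $f$ at $\mathbb 1$ is a linear combination of the block traces. Thus $\varphi'(0)=0$ again, and Bernstein's inequality yields (3.1) as before.

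Finally, restrict $f$ to the operators that are diagonal on each $D_k$, and consider tuples $(\pi_k)_k$ of admissible partitions. Repeat the induction for (3.7), starting from (3.8) and refining one $\pi_k$ at a time. It bounds the coefficient at $(u^{(k)})_k$ by
$$(n+1)^{m-\sum_k|\pi_k|}\sqrt\beta\;2^{\frac12\sum_kn_kv_{\pi_k}(u^{(k)}/n_k)}.$$
Let $K$ be the number of blocks. When every $\pi_k$ is trivial, there are at most $(n+1)^{K-1}$ coefficients. Each has modulus at most $(n+1)^{m-K}\sqrt\beta\,2^{nG/2}$, and their sum is $\sqrt{1-\alpha}$. This proves (3.5). The proof of Corollary 3.5 is unchanged. ∎

### 3.3 Connes–Størmer Entropy and Pimsner–Popa Index

Let $\mathscr M$ be a full matrix algebra, and let $E$ be the trace-preserving conditional expectation onto a unital $*$-subalgebra $\mathscr N$. The Connes–Størmer entropy can be written as
$$H(\mathscr M|\mathscr N)=\sup\sum_ip_iD\big(\varrho_i\|E(\varrho_i)\big),$$
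where the supremum is over finite ensembles of states whose average is maximally mixed (see [12, Lemma 3.1]).

The next result identifies $H$ with this entropy, and says when $G$ reaches the logarithm of the index. Its second part can also be read off from the finite-dimensional formula in [2, Section 6].

**Proposition 3.7.** *Let $\mathcal Q$ be an idempotent channel with a full-rank invariant state.*

1. *$H(\mathcal Q)=D\big(\Phi\,\|\,(\mathrm{id}\otimes\mathcal Q)(\Phi)\big)$, where $\Phi$ is maximally entangled.*
2. *If $\mathcal Q$ is unital, then $H(\mathcal Q)=H\big(\mathbb M_d\otimes\mathcal L(\mathcal H)\,\big|\,\mathbb M_d\otimes\operatorname{im}(\mathcal Q^*)\big)$.*
3. *$H=I$ if and only if $\lambda_ja_j$ does not depend on $j$.*
4. *$G=I$ if and only if, for all $F,F'\subseteq J$,*
$$\sum_{j\in F}a_j=\sum_{j\in F'}a_j\quad\Longrightarrow\quad\sum_{j\in F}\lambda_j^{-1}=\sum_{j\in F'}\lambda_j^{-1}.\tag{3.9}$$

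*Proof.* The nonzero eigenvalues of $(\mathrm{id}\otimes\mathcal Q)(\Phi)$ are the numbers $\lambda_ja_j/d$. The eigenspace belonging to $e_j\in B_l$ has dimension $\dim B_l$, and $\Phi$ has weight $a_j/d$ on it. This proves the first part.

For the second, let $E=\mathrm{id}\otimes\mathcal Q$. A basis of maximally entangled states is an ensemble with value $H(\mathcal Q)$. By convexity, it suffices to prove the upper bound for ensembles of pure states.

For a pure state $\psi$, the quantity $D(\psi\|E(\psi))$ is the von Neumann entropy of $E(\psi)$. It therefore equals the output entropy of a complementary channel of $\mathcal Q$, which is a concave function of the marginal of $\psi$ on $\mathcal H$. These marginals average to the marginal of $\Phi$, so the value of the ensemble is at most $H(\mathcal Q)$.

The third part holds because $q^*$ is the unique maximizer of $h$.

If (3.9) holds, the $q^*$-weight of a subset of $J$ is determined by its total size. The tester can give every pile the weight determined by its size. This rule is additive under admissible splits and always ends at $q^*$, so $G=I$.

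Conversely, if $G=I$, an optimal tester must end at $q^*$ in every play. Let $F,F'$ be nonempty proper subsets of $J$ with equal total size. The adversary can first split off a pile of that size. After seeing its weight, the adversary can finish the game so that this pile becomes either $F$ or $F'$. The two subsets must therefore have equal $q^*$-weight. ∎

In particular, suppose that the sizes $a_j$ have pairwise distinct subset sums. Then a tester who tolerates a large enough constant type-I error gets arbitrarily close to the exponent for a known frame.

## 4 Application

The failure of the strong converse is not confined to exactly idempotent noise. In this section, the null channel is the identity, and we indicate the alternative by a superscript.

**Corollary 4.1.** *Let $\mathcal Q$ be an idempotent channel with a full-rank invariant state. Let $\Psi$ be a channel such that*
$$(1-\eta)\mathcal Q\le_{\rm cp}\Psi\le_{\rm cp}(1+\eta)\mathcal Q\tag{4.1}$$
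*for some $\eta\in[0,1)$. Then, for all $n$, $\epsilon$ and $\star$,*
$$e^{\mathcal Q}_\star(n,\epsilon)-\log(1+\eta)\le e^\Psi_\star(n,\epsilon)\le e_\star^{\mathcal Q}(n,\epsilon)-\log(1-\eta).$$
*If $G(\mathcal Q)-H(\mathcal Q)>\log\frac{1+\eta}{1-\eta}$, then the strong converse fails for testing the identity against $\Psi$ in an unknown basis.*

*Proof.* For every strategy and every $U$,
$$(1-\eta)^n\Theta[\mathcal Q_U]\le\Theta[\Psi_U]\le(1+\eta)^n\Theta[\mathcal Q_U].$$
The type-I error is the same in both problems, which gives the inequalities. Corollary 3.5 then bounds the Stein exponent above by $H-\log(1-\eta)$. It also bounds the limiting exponent as $\epsilon\uparrow1$ below by $G-\log(1+\eta)$. ∎

### 4.1 GNS-symmetric channels

Let $\Psi$ be GNS-symmetric with respect to a full-rank invariant state. Let $\mathcal Q$ be its peripheral projection, and let $\zeta<1$ be the largest modulus of a non-peripheral eigenvalue. The mixing estimate used in the proof of [1, Theorem 4.2] states that $\Psi^{2t}$ satisfies (4.1) with
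$$\eta=2^{I(\mathcal Q)}\zeta^{2t},$$
as soon as this number is below one.

The two thresholds for $\Psi^{2t}$ therefore converge to $H(\mathcal Q)$ and $G(\mathcal Q)$ exponentially fast in $t$. If $G(\mathcal Q)>H(\mathcal Q)$, the strong converse fails for all sufficiently large $t$.

## Appendices

### A Interpolation with prescribed exponents

Fix a block map. For admissible $\pi$, let
$$S_\pi=\{q\in\Delta_\pi:v_\pi(q)\ge G\}.$$
These sets are convex, and Definition 2.1 implies that
$$S_\pi\ \text{is contained in the image of}\ S_{\pi'}\qquad\text{whenever }\pi'\succ\pi.\tag{A.1}$$
Since $S_{\{[d]\}}=\{1\}$, they are all nonempty.

**Lemma A.1.** *There is a constant $R$ such that, for every sufficiently large $N$, some symmetric homogeneous polynomial $g$ of degree $N$ has the following properties:*

1. *$g(1,\dots,1)=1$;*
2. *for every admissible $\pi$, all exponents of $g_\pi$ lie within $\ell^1$-distance $R$ of $NS_\pi$.*

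This is a discrete relative of extension with bounds from a variety, as in Ehrenpreis's fundamental principle [19]. We give an elementary proof.

A *sequence* will mean a family $p=(p_N)$, defined for large $N$, of homogeneous polynomials of degree $N-c$ for a constant $c$. Zero polynomials are allowed, and all operations are performed termwise. Let $S$ be a nonempty convex set of probability vectors. We say that $p$ is *carried by* $S$ if the exponents of $p_N$ lie within a distance of $NS$ that is bounded independently of $N$.

We need three properties of this notion.

- **Stability.** Being carried by $S$ is preserved by linear combinations, by derivatives, and by multiplication by a fixed homogeneous polynomial. Identifying two variables gives a sequence carried by the image of $S$ under merging the two coordinates.
- **Lifting.** Every sequence carried by that image arises from a sequence carried by $S$ by identifying the two variables. Indeed, each exponent is close to the image of $Nq$ for some $q\in S$. Its merged entry can be split into two nonnegative integers close to the corresponding entries of $Nq$.
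- **Division.** If $\chi$ is a fixed nonzero linear form and $\chi p$ is carried by $S$, then so is $p$. This holds because the Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors, and the set of points within a given distance of $NS$ is convex.

**Lemma A.2.** *Let $S$ be as above, and let $p$ be a sequence in the variables $y_1,\dots,y_r$. Suppose that, for all $b\ne c$, every derivative of $p$ of order less than $t$ restricts on $\{y_b=y_c\}$ to a sequence carried by the corresponding image of $S$. Let $\Lambda$ be any product of $t$ forms $y_b-y_c$ with $b\neq c$. Then $p=p'+\Lambda p''$ for sequences $p'$ and $p''$, with $p'$ carried by $S$.*

*Proof.* We use induction on $t$. For $t=0$, take $p'=0$.

For $t\ge1$, write $\Lambda=\chi\Lambda'$, where $\chi$ is one of the factors. Lift the restriction of $p$ to $\{\chi=0\}$ to a sequence $p_1$ carried by $S$. Then $p-p_1=\chi p_2$ for some sequence $p_2$. By stability, $\chi p_2$ satisfies the hypothesis for $t$. We show that $p_2$ satisfies it for $t-1$.

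First consider a hyperplane $\{y_b=y_c\}$ other than $\{\chi=0\}$. By the Leibniz rule, $\chi\,\partial^\nu p_2$ differs from $\partial^\nu(\chi p_2)$ by a linear combination of derivatives of $p_2$ of order $|\nu|-1$. Restrict this identity to the hyperplane, where $\chi$ remains a nonzero linear form. Induction on $|\nu|$ and the division property give the claim there.

On $\{\chi=0\}$, choose linear coordinates whose first coordinate is $\chi$. For any derivative $\partial'$ in the remaining coordinates,
$$\partial_\chi^{i+1}\partial'(\chi p_2)\big|_{\chi=0}=(i+1)\,\partial_\chi^i\partial'p_2\big|_{\chi=0}.$$
Derivatives of a given order in either coordinate system are linear combinations of those in the other. So the claim holds here as well.

The induction hypothesis gives $p_2=p_2'+\Lambda'p''$ with $p_2'$ carried by $S$. Take $p'=p_1+\chi p_2'$. ∎

*Proof of Lemma A.1.* Call a sequence $g$ in $x_1,\dots,x_d$ *$(\pi,t)$-good* if $(\partial^\nu g)_\pi$ is carried by $S_\pi$ whenever $|\nu|<t$. List the admissible partitions as $\pi_1=\{[d]\},\pi_2,\dots$ in order of nondecreasing number of blocks. We prove the following statement by induction on $i$.

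> For every $t\ge1$, there is a sequence $g$ of degree $N$, with $g_N(1,\dots,1)=1$, that is $(\pi_k,t)$-good for all $k\le i$.

For $i=1$, take $g_N=x_1^N$.

Now let $i\ge2$, put $\pi=\pi_i$, and fix $t$. By induction, choose a normalized sequence $g$ that is $(\pi_k,\,t+2t(i-1))$-good for all $k<i$. We will correct it on $\pi$ without disturbing the earlier partitions.

Choose one representative variable in each block of $\pi$, and call these variables $y_1,\dots,y_r$. Subtract from each remaining variable the representative of its block, and call these differences $u$. Then $(y,u)$ is a system of linear coordinates, and restricting to $\pi$ means setting $u=0$. Let $\mathcal I$ be the ideal generated by the coordinates $u$, and expand
$$g=\sum_\nu u^\nu p_\nu(y).$$

For $k<i$, the partition $\pi_k$ does not refine $\pi$. So there are indices $s,s'$ that lie in the same block of $\pi_k$ but in different blocks $b,c$ of $\pi$. Put
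$$\tilde\chi_k=x_s-x_{s'},\qquad\chi_k=y_b-y_c,\qquad\tilde\Lambda=\prod_{k<i}\tilde\chi_k^{\,t},\qquad\Lambda=\prod_{k<i}\chi_k^{2t}.$$
Since $\chi_k-\tilde\chi_k\in\mathcal I$, the binomial theorem gives $\chi_k^{2t}\in(\tilde\chi_k^{\,t})+\mathcal I^t$. Hence there is a homogeneous polynomial $Z$, of degree $\deg\Lambda-\deg\tilde\Lambda$, with
$$\Lambda\equiv\tilde\Lambda Z\pmod{\mathcal I^t}.$$

Let $|\nu|<t$. A derivative of $p_\nu$ of order less than $2t(i-1)$ is a linear combination of restrictions to $\pi$ of derivatives of $g$ of order less than $t+2t(i-1)$. Setting $y_b=y_c$ restricts further to an admissible partition with fewer blocks, which occurs earlier in the list. By the choice of $g$ and by (A.1), the result is carried by the image of $S_\pi$. Lemma A.2 therefore gives
$$p_\nu=p'_\nu+\Lambda p''_\nu,$$
with $p'_\nu$ carried by $S_\pi$.

Define
$$g'=g-\tilde\Lambda Z\sum_{|\nu|<t}u^\nu p''_\nu .$$
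This sequence is homogeneous of degree $N$, and
$$g'\equiv\sum_{|\nu|<t}u^\nu p'_\nu\pmod{\mathcal I^t}.$$
It is therefore $(\pi,t)$-good.

For each $k<i$, the correction $g'-g$ is divisible by $\tilde\chi_k^{\,t}$. So the derivatives of $g'$ and $g$ of order less than $t$ have the same restrictions to $\pi_k$. In particular, $g'$ is $(\pi_k,t)$-good and $g'_N(1,\dots,1)=1$. This completes the induction.

Finally, apply the statement to the full list with $t=1$, and average $g_N$ over all permutations of the variables. Permutations of $[d]$ map the family $(S_\pi)_\pi$ to itself, so the average has the required properties. ∎

### B Examples

**Pinchings.** Let $\mathcal Q(\varrho)=\sum_j\Pi_j\varrho\Pi_j$, where the projections have ranks $a_j$. All the $\lambda_j$ equal one, so $h$ is the Shannon entropy. Writing $h_2$ for the binary entropy, we obtain the following values.

| Ranks | $H$ | $G$ | $I$ |
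|---|---|---|---|
| $(1,2)$ | $\log3-\frac23\approx0.918$ | $1$ | $1$ |
| $(1,d-1)$ with $d\ge3$ | $h_2(1/d)$ | $1$ | $1$ |
| $(1,2,4,\dots,2^{m-1})$ | less than $2$ | $\log m$ | $\log m$ |
| $(1,2,3)$ | $\frac23+\frac12\log3\approx1.459$ | $\frac32$ | $\log3\approx1.585$ |

In the first three rows, the subset sums of the ranks are distinct, so $G=I$ by Proposition 3.7.

In the third row, $a/d$ is a distribution proportional to $2^{-i}$ on $\{0,\dots,m-1\}$, and its mean is below one. Its entropy is at most its cross-entropy with $(2^{-i-1})_i$, which is below $2$. Hence $G-H$ is unbounded.

In the last row, the tester secures $3/2$ by assigning the weights $\frac14,\frac14,\frac12,\frac34,\frac34$ to piles of sizes $1,2,3,4,5$, respectively. For the upper bound, the adversary opens with the split $6=3+3$. It then splits the lighter pile, of weight $x\le\frac12$, as $1+2$. The payoff is at most $h_2(x)+x\le3/2$.

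**Equal sizes.** Suppose that all the $a_j$ are equal. Then $\underline h(q)$ is at most the average of $h$ over all rearrangements of $q$. By concavity, this average is at most $H$. So $G=H$ and the strong converse holds. For example, for a replacer channel whose full-rank output state $\omega$ has an unknown eigenbasis,
$$G=H=\log d-\tfrac1d\log\det\omega,\qquad\text{whereas}\qquad I=\log\operatorname{Tr}\omega^{-1}.$$
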